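# THE COVERAGE COST OF FEDERATION IN ONLINE ASYNCHRONOUS CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We propose escrow federated conformal prediction (EFCP), a calibration protocol for $M$ heterogeneous clients that each contact a server once every $K$ predictions. For every data sequence and every pattern of delays or dropouts, its pooled coverage error over $n$ predictions is $O(\log^2 n/n)$. When the score distributions stabilize, each client's instantaneous coverage also converges almost surely to $1-\alpha$. The previous guarantee in this setting was slower than $n^{-1/2}$ and required bounded scores and bounded staleness. We then determine the best possible guarantee of this kind. If the pooled miscoverage count must stay within $b$ of its nominal value, the minimax squared error of instantaneous coverage has a phase transition at $b_c=2M\sqrt{\alpha(1-\alpha)K\log M}$, for large $M$ and $K\gg\log M$. Above $b_c$, the error is asymptotically that of a centralized learner with budget $b-b_c$. Below $b_c$, it exceeds the centralized error by a power of $M$, which we identify. Suitably tuned, EFCP attains these limits on every schedule.

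## 1 INTRODUCTION

Federated learning trains a shared model while observations remain with the clients that collected them (McMahan et al., 2017). Because clients run at different speeds, asynchronous methods let the server proceed with whichever updates have arrived (Fraboni et al., 2023). For stochastic gradient descent, it is known that the number of concurrent workers can replace the longest delay in convergence bounds (Mishchenko et al., 2022). We ask what asynchrony and infrequent communication cost when the goal is valid uncertainty quantification.

Conformal prediction (Vovk et al., 2005) has federated versions for a fixed calibration sample (Lu et al., 2023; Humbert et al., 2023). For a single stream, Gibbs & Candès (2021) control long-run coverage on arbitrary data, and Angelopoulos et al. (2024) add convergence of instantaneous coverage on stable data. These two goals conflict, and their trade-off was recently settled. Gui et al. (2026) found the optimal rate for cumulative absolute error. Liang et al. (2026) showed that long-run error $n^{-a_1}$ and instantaneous root mean squared error $n^{-a_2}$ are compatible exactly when $a_2\le 1/2$ and $a_1+a_2\le1$. Liu (2026) determined the set-size cost of a one-sided error quota. In these works, one learner observes all the errors. Related studies treat delayed labels (El Halabi & Brandt, 2026; Wang & Simeone, 2026) and communication-limited sensors (Zhu et al., 2024).

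The closest work is OAFCP (Anonymous, 2026), which introduced online conformal prediction over asynchronous federated streams. Its Theorem 1 bounds the error of an aggregation-weighted coverage. After $N$ server rounds, the leading term has order $N^{-1/2+\varepsilon}$, with $\varepsilon>0$ set by the step sizes. Its constant grows with assumed bounds on scores and staleness. Under stability conditions, a weighted average of the clients' instantaneous coverages converges to $1-\alpha$. That paper poses unweighted pooled coverage as its goal, notes that its weighted criterion generally differs, and gives no lower bound.

We introduce **EFCP** to obtain the pooled guarantee at the smallest possible statistical cost. Write $\sigma^2=\alpha(1-\alpha)$. Our contributions are the following.

- **Coverage without bounds on scores or staleness.** EFCP controls pooled coverage, or a prescribed weighted coverage, on every schedule (Theorem 1). Error $O(\log^2 n/n)$ is compatible with almost sure nominal coverage at each individual client (Theorem 2).
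- **Minimax rates.** We give matching upper and lower bounds on instantaneous coverage error in terms of $n$, $M$, $K$ and the coverage budget $b$ (Theorems 3 and 4). They contain a term with no single-stream counterpart. Sharing the budget can improve on separate optimal single-stream methods by a factor of order $M^2$.
- **The exact cost of federation.** Our main result, Theorem 5, identifies the critical budget $b_c=2\sigma M\sqrt{K\log M}$. For $b\sim\lambda b_c$, the minimax squared error is $M^{2(1-\lambda^2)+o(1)}/b^2$ when $\lambda\le1$. It is asymptotic to $\pi^2\sigma^4/\{4(b-b_c)^2\}$ when $\lambda>1$. The lower bounds hold for synchronous clients, so arbitrary asynchrony costs nothing further, even in the leading constant.

Several ingredients are borrowed. Dividing slack among sites to maintain a global constraint is the escrow or demarcation method from databases (O'Neil, 1986; Barbará-Millá & Garcia-Molina, 1994). Distributed counting also exploits random-walk cancellation (Liu et al., 2012). Saturating feedback on cumulative error, including a tangent rule, is due to Angelopoulos et al. (2023). Liang et al. (2026) and Liu (2026) apply barriers to empirical quantile levels, and Liu (2026) uses relative entropy for lower bounds. The factor $\pi^2/4$ comes from the classical cosine-squared extremal problem (see Bickel, 1981). What is new is the asynchronous two-level protocol and the determination of the federated cost.

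## 2 PROBLEM FORMULATION

There are $M$ clients and one server. Client $i$ receives a stream $(\boldsymbol x_t^i,y_t^i)$, $t\ge1$. Before its $t$th observation, it fixes a real-valued score function $s_t^i$ and a threshold $q_t^i\in[-\infty,\infty]$. It predicts
$$C_t^i=\{y:s_t^i(\boldsymbol x_t^i,y)\le q_t^i\},$$
where a strict inequality is also allowed. It then observes $S_t^i=s_t^i(\boldsymbol x_t^i,y_t^i)$ and $\mathrm{err}_t^i=\mathbf 1\{y_t^i\notin C_t^i\}$. The score functions may come from any model, including the federated model trained by OAFCP.

Number all predictions in order of occurrence, and let $i_\ell$ be the client making the $\ell$th. A subscript $\ell$ always refers to this pooled order. Given weights $d_i\in(0,1]$ with $D=\sum_i d_i$, define
$$Z_n=\sum_{\ell=1}^n d_{i_\ell}(\mathrm{err}_\ell-\alpha).\tag{1}$$
For $d_i\equiv1$, pooled coverage equals $1-\alpha-Z_n/n$. For $d_i$ proportional to the OAFCP aggregation weights, the criterion $\mathrm{Cov}_d$ of Anonymous (2026) equals $1-\alpha-Z_n/\sum_{\ell\le n}d_{i_\ell}$.

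Throughout, $\alpha\in(0,1)$ is fixed. The constants $c,C>0$ depend only on $\alpha$ and may change between occurrences. We write $[x]_u^v$ for $x$ clipped to $[u,v]$.

## 3 METHODOLOGY

EFCP charges each prediction to one of two balances. Ordinary fluctuations go to a shared balance, which is passed to the server, where fluctuations from different clients cancel. All other predictions go to a private balance, which the client controls by itself.

### 3.1 Timing and Asynchronicity

Each client alternates between a *task* of $K$ predictions and a *contact*, at which it exchanges messages with the server. There is no other communication. A *schedule* is any infinite interleaving of these events. A client may pause for any length of time or stop forever, even within a task. The fixed-interval scheme of OAFCP is a special case, with simultaneous contacts processed in any order.

Contacts are numbered $j=1,2,\dots$. Let $j(\ell)$ be the contact that issued the task containing prediction $\ell$, with $j(\ell)=0$ for initial tasks. At most $n/K$ contacts precede prediction $n$.

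The protocol has a server width $H>0$, a shared width $h>0$, a private width $\rho\ge\max\{4,\sqrt K\}$, and scales $1=\gamma_0\le\gamma_1\le\cdots$. Put $r=(\rho\sqrt K)^{1/2}$, so that $r\ge\max\{2,\sqrt K\}$.

### 3.2 Local Client Updates

Client $i$ uses the smoothed conformal p-value
$$P_t^i(s)=\frac{\#\{k<t:S_k^i>s\}+U_t^i\,\big(1+\#\{k<t:S_k^i=s\}\big)}{t},\tag{2}$$
where the $U_t^i$ are independent and uniform on $(0,1)$. At level $a\in[0,1]$, it predicts $C_t^i=\{y:P_t^i(s_t^i(\boldsymbol x_t^i,y))>a\}$. This is a threshold set because $P_t^i$ is nonincreasing. Level $0$ always covers, and level $1$ never does.

Each task comes with a target $\bar a$, a scale $\gamma$, and a flag that is *open* or *closed*. Initial tasks are open, with $\bar a=\alpha$ and $\gamma=1$. The shared balance $\xi^i$ is reset to zero at the start of every task. The private balance $v^i$ starts at zero and is never reset. Define the barrier
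$$g_\varrho(v)=\operatorname{sgn}(v)\left\{\frac{\varrho^2}{(\varrho-|v|)^3}-\frac1\varrho\right\},\qquad |v|<\varrho.\tag{3}$$
A prediction is *shared* if the task is open and currently $|\xi^i|\le\gamma h$. Otherwise it is *private*. The level and the subsequent update are
$$\begin{aligned}
\text{shared:}\quad& a=\bar a, && \xi^i\leftarrow\xi^i+\mathrm{err}-\bar a,\\
\text{private:}\quad& a=[\bar a-g_{\gamma\rho}(v^i)]_0^1, && v^i\leftarrow v^i+\mathrm{err}-\bar a.
\end{aligned}\tag{4}$$
After $K$ predictions, the client reports the single number $\xi^i$.

### 3.3 Server Aggregation Rule

Define
$$\phi_{H,r}(z)=\omega\tan\big(\omega[z]_{-H}^H\big),\qquad\omega=\frac{\pi}{2(H+r)},\tag{5}$$
and write $\phi_j=\phi_{\gamma_jH,\gamma_jr}$. The server keeps a ledger $z$, initially zero. When client $i$ reports $\xi^i$ at contact $j$, the server computes
$$z_j=z+d_i\xi^i,\qquad \bar a=\alpha-\sigma^2\phi_j(z_j),\qquad z\leftarrow z_j+d_iK(\bar a-\alpha).\tag{6}$$
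It issues a task with target $\bar a$ and scale $\gamma_j$. The task is open if and only if $|z_j|\le\gamma_jH$.

The last update in (6) records a task's whole correction when the task is issued. The later report contains only the fluctuation around that correction, so its age does not enter the analysis.

For small budgets we also use a *local variant*. All its tasks are closed, with $\bar a=\alpha$ and $\gamma=1$, and any $\rho\ge4$ is allowed.

## 4 THEORETICAL ANALYSIS

We first give the guarantees of EFCP and then compare them with what any protocol can achieve. All proofs are in Appendix A.

In probabilistic statements, the schedule is arbitrary but nonrandom. Let $\mathcal F_\ell$ be generated by all random seeds and the first $\ell$ observations. If prediction $\ell$ is the $t$th of client $i$, put
$$F_t^i(u)=\mathbb P(S_t^i\le u\mid\mathcal F_{\ell-1}),\qquad \mu_\ell=\mathbb P(\mathrm{err}_\ell=1\mid\mathcal F_{\ell-1}),\qquad \mathrm{Coverage}_t^i=1-\mu_\ell.$$
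We measure instantaneous coverage error by the risk
$$R_n=\frac1n\sum_{\ell=1}^n\mathbb E(\mu_\ell-\alpha)^2.\tag{7}$$

**Assumption 1.** *For each client $i$ that predicts infinitely often, there is a distribution function $F^i$ such that $F_t^i(u)\to F^i(u)$ almost surely at each continuity point $u$. For every $\varepsilon>0$, there are continuity points $u_\pm$ with*
$$1-\alpha-\varepsilon<F^i(u_-)<1-\alpha<F^i(u_+)<1-\alpha+\varepsilon.$$

**Assumption 2.** *The observations are independent of one another and of the seeds. Each client $i$ uses a fixed score function, and its scores have a common continuous distribution function $F^i$.*

The convergence in Assumption 1 is the stability condition of Anonymous (2026), and it permits online model training. The second part holds whenever $F^i$ is continuous. It also holds if $F^i$ is continuous at its $(1-\alpha)$-quantile and crosses $1-\alpha$ strictly there. Assumption 2 is used only for rates. Neither assumption restricts how much the $F^i$ differ.

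**Theorem 1.** *For every schedule, score sequence and realization of the seeds, and every $n\ge1$, EFCP satisfies*
$$|Z_n|\le\gamma_{\lfloor n/K\rfloor}\,\{H+D(h+2\rho)\}.\tag{8}$$
*The local variant satisfies $|Z_n|\le D\rho$.*

The bound is pathwise, so an adversary may choose both the data and the delays adaptively. Constant scales give coverage error $O(1/n)$. Slowly growing scales also give convergence.

**Theorem 2.** *Suppose Assumption 1 holds and $\gamma_j/\log^{3/2}j\to\infty$. On every schedule, each client that predicts infinitely often satisfies*
$$\mathrm{Coverage}_t^i\longrightarrow1-\alpha\qquad\text{almost surely.}$$

With $\gamma_j=\log^2(e+j)$, Theorems 1 and 2 improve the OAFCP rate from $n^{-1/2+\varepsilon}$ to $\log^2 n/n$. Convergence at every client implies convergence of every client-weighted average.

Unlike OAFCP, EFCP does not drive all thresholds to a mixture quantile $q^*$. That goal is incompatible with pooled coverage on arbitrary schedules. If client $i$ supplies a fraction $f_i$ of the predictions and the $F^i$ are continuous, pooled coverage would tend to $\sum_if_iF^i(q^*)$, which need not equal $1-\alpha$.

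For the finite-sample bound, define
$$\mathcal E_n=\frac Mn\log\Big(1+\frac{2n}M\Big),\qquad \beta(x)=2\exp\Big\{-\frac{x^2}{2K\sigma^2(1+1/r)+x}\Big\}\mathbf 1\{x<K\},$$
$$A_n=\frac Kn\sum_{j=0}^{\lfloor n/K\rfloor}\gamma_j^{-2},\qquad B_n=\frac1n\sum_{\ell=1}^n\beta(\gamma_{j(\ell)}h).$$

**Theorem 3.** *Suppose Assumption 2 holds, $d_i\equiv1$ and $\rho\ge C\sqrt K$. For every schedule and every $n$, EFCP satisfies*
$$\sqrt{R_n}\le\Big(1+\frac{C\sqrt K}{r}\Big)\frac{\pi\sigma^2}{2H}\sqrt{A_n}+\frac{18}{\rho}\sqrt{B_n}+\sqrt{2\mathcal E_n}.\tag{9}$$
*For $\rho\ge C$, the local variant satisfies $\sqrt{R_n}\le18/\rho+\sqrt{2\mathcal E_n}$.*

For example, take $\gamma_j=(1+j)^\nu$ with $0<\nu\le1/2$ and fix the other parameters. The same protocol then has coverage error $O(n^{\nu-1})$, almost sure convergence, and $R_n=O(n^{-2\nu}+n^{-1}\log n)$. These are the optimal single-stream exponents of Liang et al. (2026), in time-averaged form, under arbitrary asynchrony.

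Exponents in $n$ do not reveal the cost of federation, so we now track $M$ and $K$. Set $d_i\equiv1$. A *protocol* is any rule by which each client chooses thresholds from shared seeds, its own past observations and the messages it has received. Messages may have any size. A protocol is *$b$-valid* if $|Z_\ell|\le b$ for all $\ell$, schedules, scores and seeds. Define
$$R_n^*(M,K,b)=\inf_{b\text{-valid protocols}}\ \sup_{\text{schedules}}\ \sup_{F^1,\dots,F^M}R_n,$$
where the data follow Assumption 2. Also put $\Psi_K(w)=w^{-2}e^{-w^2/K}\mathbf 1\{w\le K\}$.

**Theorem 4.** *For all $M,K\ge1$, $b\ge CM$ and $n\ge MK$,*
$$c\Big\{\mathcal E_n+\frac1{b^2}+\Psi_K\Big(\frac{Cb}M\Big)\Big\}\le R_n^*(M,K,b)\le C\Big\{\mathcal E_n+\frac1{b^2}+\Psi_K\Big(\frac{cb}M\Big)\Big\}.\tag{10}$$

The three terms are the costs of estimating quantiles, enforcing the budget, and not seeing other clients' errors between contacts. The last has order $M^2/b^2$ when $b\le cM\sqrt K$. It is dominated by $1/b^2$ once $b\ge CM\min\{K,\sqrt{K\log(2M)}\}$. The next theorem locates this transition exactly.

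**Theorem 5.** *Let $b_c=2\sigma M\sqrt{K\log M}$. Consider parameters as in Theorem 4 with $M\to\infty$, $K/\log M\to\infty$, $b/b_c\to\lambda\in[0,\infty]$, and $n$ large enough that $b^2\mathcal E_n\to0$. Then*
$$R_n^*(M,K,b)=\begin{cases}\dfrac{M^{2(1-\lambda^2)+o(1)}}{b^2},&\lambda\le1,\\[3mm](1+o(1))\dfrac{\pi^2\sigma^4}{4(b-b_c)^2},&\lambda>1.\end{cases}\tag{11}$$

In Theorems 4 and 5, the upper bounds are attained by EFCP or its local variant, which use neither the schedule nor the distributions. The lower bounds hold on one synchronous schedule, even for protocols that know it.

The OAFCP bound charges $KD$ for unreported predictions, which is $MK$ for pooled coverage. Theorem 5 shows that the necessary and sufficient charge for centralized-order accuracy is $2\sigma M\sqrt{K\log M}$. Equivalently, the critical task length is $b^2/(4\sigma^2M^2\log M)$, nearly the square of $b/M$. By contrast, giving each client its own budget $b/M$ costs at least $cM^2/b^2$ in this limit, whichever single-stream method it runs (apply Lemma 5 to each client).

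These results have limitations. EFCP stores each client's past scores locally, whereas OAFCP needs only constant calibration memory. Our rates concern time-averaged error with fixed score functions. The non-asymptotic constants are not optimized, and we report no experiments.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Auxiliary Lemmas

**Lemma 1.** *For any $H,r>0$, let $\phi=\phi_{H,r}$, $\chi=\omega^2+\phi^2$ and $\Phi_{H,r}(z)=\int_0^z\phi\ge0$.*

*(a) We have $|\phi|\le1/r$ and $\chi\le3/r^2$. Moreover, $\chi(z)\ge1/r^2$ for $|z|\ge H$.*

*(b) The function $\phi$ is Lipschitz, with $\phi'(z)=\chi(z)\mathbf 1\{|z|<H\}$ for $|z|\ne H$. Also $\chi(z+s)\le e^{2|s|/r}\chi(z)$ for all $z,s$.*

*(c) The value $\Phi_{\gamma H,\gamma r}(z)=\Phi_{H,r}(z/\gamma)$ is nonincreasing in $\gamma$.*

*Proof.* Since $\omega H=\pi/2-\omega r$, the maxima of $|\phi|$ and $\chi$ are $\omega\cot(\omega r)$ and $\omega^2/\sin^2(\omega r)$. Both are attained for $|z|\ge H$. The inequalities $2x/\pi\le\sin x\le x\le\tan x$ on $(0,\pi/2)$ give (a). Differentiation gives $\phi'$ and $|\chi'|=2|\phi|\phi'\le2\chi/r$, which proves (b). Part (c) is a change of variables. ∎

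Put $\kappa=\sigma^2/2$. By Lemma 1(a) and $r\ge2$, a task of scale $\gamma$ has
$$|\bar a-\alpha|\le\frac{\sigma^2}{\gamma r},\qquad\bar a\in[\kappa,1-\kappa],\qquad\bar a(1-\bar a)\le\sigma^2(1+1/r).\tag{12}$$

**Lemma 2.** *Let $\varrho=\gamma\rho$ be a client's current private width and $v$ its private balance.*

*(a) If $\delta_0\ge1$ and $\rho^2\ge2(\delta_0+1)^3$, then $|v|\le\varrho-\delta_0$ at all times. In particular, $\rho\ge4$ gives $|v|\le\varrho-1$.*

*(b) Let $\rho\ge C$ and $W_\varrho(v)=2\int_0^vg_\varrho$. If a private prediction has a Bernoulli$(a)$ error and moves $v$ to $v'$, then*
$$(a-\bar a)^2+\mathbb EW_\varrho(v')-W_\varrho(v)\le324/\varrho^2.$$
*The value $W_\varrho(v)$ is nonnegative and nonincreasing in $\varrho$.*

*Proof.* (a) The claim holds initially and is preserved when $\varrho$ increases. Let $\delta=\varrho-|v|$. An update moves $v$ by less than $1$, so the claim is preserved if $\delta\ge\delta_0+1$. Otherwise $|g_\varrho(v)|>2-1/\varrho>1$. The level is then $0$ if $v>0$ and $1$ if $v<0$, so the increment has the opposite sign to $v$. Hence $|v'|\le\max\{|v|,1\}\le\varrho-\delta_0$.

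(b) Choose $C$ so that (a) applies with $\delta_0=5/\kappa\ge40$. Write $g=g_\varrho(v)$, $u=\bar a-a$ and $s=\varrho/\delta$, so that $|g|=(s^3-1)/\varrho$. By (12), $u$ has the sign of $g$ and $\min\{|g|,\kappa\}\le|u|\le|g|$. Within distance $1$ of $v$,
$$g_\varrho'\le3\varrho^2/(\delta-1)^4\le4s^4/\varrho^2.$$
Since $\mathbb E(v'-v)=-u$, Taylor's formula bounds the left side of the claim by
$$u^2-2gu+4s^4/\varrho^2\le-|g|\min\{|g|,\kappa\}+4s^4/\varrho^2.$$
For $s\le3$, this is at most $324/\varrho^2$. For $s\ge3$ it is nonpositive. Indeed, $s^3-1\ge2s^2$ gives $g^2\ge4s^4/\varrho^2$, and $s^3-1\ge\frac45s^3$ gives $\kappa|g|\ge\frac45\kappa\delta s^4/\varrho^2\ge4s^4/\varrho^2$. The last assertion follows from $W_\varrho(v)=W_1(v/\varrho)$. ∎

### A.2 Proof of Theorem 1

Let $\bar a^i$ be the target of client $i$'s current task, and let $k_i$ be the number of predictions completed in it. At all times,
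$$Z=z+\sum_id_i\{\xi^i+v^i-(K-k_i)(\bar a^i-\alpha)\}.\tag{13}$$
Both sides start at zero, a prediction adds $d_i(\mathrm{err}-\alpha)$ to both, and a contact changes neither.

We claim that after contact $j$,
$$|z|\le\gamma_jH+(\gamma_jh+1)\sum_{i:\ \text{current task closed}}d_i.\tag{14}$$
This holds for $j=0$, and increasing the scale preserves it. By Lemma 1,
$$d_iK\sigma^2|\phi_j(z_j)|\le\frac{3K}{4r^2}|z_j|\le|z_j|.$$
Since $\phi_j(z_j)$ has the sign of $z_j$, the last update in (6) gives $|z|\le|z_j|$. There are three cases.

- If the new task is open, then $|z_j|\le\gamma_jH$.
- If the old and new tasks are both closed, the report is zero and the set of closed clients is unchanged.
- If the old task was open and the new one is closed, then $|\xi^i|\le\gamma_jh+1$, and the sum in (14) gains $d_i$.

In each case (14) holds.

Now let $j\le n/K$ be the last contact before prediction $n$. Open tasks have $|\xi^i|\le\gamma_jh+1$, and closed tasks have $\xi^i=0$. Therefore
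$$|z|+\sum_id_i|\xi^i|\le\gamma_jH+D(\gamma_jh+1).$$
Lemma 2(a) gives $|v^i|\le\gamma_j\rho-1$, and (12) gives $K|\bar a^i-\alpha|\le\sqrt K\le\rho$. Substituting these bounds in (13) proves (8). In the local variant $Z=\sum_id_iv^i$, and Lemma 2(a) applies directly. ∎

### A.3 Proof of Theorem 2

Fix a client and drop its index. At its $t$th prediction, let $a_t$, $\bar a_t$, $\mu_t$ and $\varrho_t$ be the level, target, conditional miscoverage and private width. Let $v_t$ be the private balance just before the prediction. Put $G_t=g_{\varrho_t}(v_t)$, and let $I_t$ indicate that the prediction is private.

The current task was issued at a contact $j\ge t/K-1$. Hence $\varrho_t^{2/3}/\log t\to\infty$, and $\bar a_t\to\alpha$ by (12).

**Step 1.** As in Angelopoulos et al. (2024), we compare at fixed continuity points $u$ of $F$. Let $T_t(u)=t^{-1}\#\{k<t:S_k>u\}$. The strong law for bounded martingale differences and Assumption 1 give $T_t(u)\to1-F(u)$ almost surely. By (2), $S_t\le u$ implies $P_t(S_t)>T_t(u)$, while $S_t>u$ implies $P_t(S_t)\le T_t(u)+1/t$. Thus
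$$a_t\le T_t(u)\ \Rightarrow\ \mu_t\le1-F_t(u),\qquad a_t\ge T_t(u)+1/t\ \Rightarrow\ \mu_t\ge1-F_t(u).\tag{15}$$

**Step 2.** We show that $G_t\to0$ almost surely. Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$. Choose a continuity point $u_+$ with $1-F(u_+)=\alpha-2\delta$ for some $\delta\in(0,\varepsilon/4)$. For large $t$, a private prediction with $G_t>\varepsilon$ has $a_t\le\bar a_t-\varepsilon\le T_t(u_+)$. So (15) gives, for large $t$,
$$I_t=1\text{ and }G_t>\varepsilon\quad\Longrightarrow\quad\mu_t\le\bar a_t-\delta.\tag{16}$$

Put $Y_{s,t}=\sum_{k=s+1}^{t-1}I_k(\mathrm{err}_k-\mu_k-\delta)$. Since $I_k$ is predictable, Hoeffding's lemma gives $\mathbb Ee^{8\delta Y_{s,t}}\le1$. Hence $\mathbb P(Y_{s,t}>\delta^{-1}\log t)\le t^{-8}$. By a union bound and the Borel–Cantelli lemma, there is almost surely a $t_0$ such that, for all $t\ge t_0$, both (16) and $\max_{s<t}Y_{s,t}\le\delta^{-1}\log t$ hold.

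The solution of $g_\varrho(v)=\varepsilon$ is $\theta_\varepsilon(\varrho)=\varrho\{1-(1+\varepsilon\varrho)^{-1/3}\}$. It increases to infinity with $\varrho$, and
$$\theta_{2\varepsilon}(\varrho)-\theta_\varepsilon(\varrho)\sim(1-2^{-1/3})\varepsilon^{-1/3}\varrho^{2/3}.$$
For $t>t_0$, let $s$ be the last index in $[t_0,t-1]$ with $G_s\le\varepsilon$, or $s=t_0$ if there is none. By (16),
$$v_t\le v_{s+1}+Y_{s,t}\le\max\{t_0,\theta_\varepsilon(\varrho_t)+1\}+\delta^{-1}\log t.$$
The right side is below $\theta_{2\varepsilon}(\varrho_t)$ for large $t$, so $\limsup G_t\le2\varepsilon$. Reversing signs, and using $u_-$ with the second implication in (15), gives $\liminf G_t\ge-2\varepsilon$. Now let $\varepsilon\downarrow0$ along a sequence.

**Step 3.** Since $|a_t-\bar a_t|\le|G_t|$, we have $a_t\to\alpha$. Take $u_\pm$ as in Assumption 1. The first implication in (15) at $u_-$ gives $\limsup\mu_t<\alpha+\varepsilon$. The second at $u_+$ gives $\liminf\mu_t>\alpha-\varepsilon$. Hence $\mu_t\to\alpha$ almost surely. ∎

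### A.4 Proof of Theorem 3

We bound the three parts of
$$\mu_\ell-\alpha=(\mu_\ell-a_\ell)+(\bar a_\ell-\alpha)+(a_\ell-\bar a_\ell).$$
For an exchangeable score sequence, the realized smoothed p-values (2) are independent and uniform (Vovk et al., 2005, Theorem 8.1). Under Assumption 2, the realized p-values $P_\ell$ of all clients are therefore independent and uniform. Also $\mathrm{err}_\ell=\mathbf 1\{P_\ell\le a_\ell\}$.

**Step 1: quantile estimation.** Suppose prediction $\ell$ is the $t$th of client $i$. Let $\Delta$ be the uniform distance between $F^i$ and the empirical distribution function of its first $t-1$ scores, with $\Delta=0$ if $t=1$. By (2),
$$|P_\ell-\{1-F^i(S_t^i)\}|\le\{(t-1)\Delta+1\}/t.$$
Given $\mathcal F_{\ell-1}$, the variable $1-F^i(S_t^i)$ is uniform, so $|\mu_\ell-a_\ell|$ obeys the same bound.

The inequality $\mathbb P(\Delta>x)\le2e^{-2(t-1)x^2}$ (Massart, 1990) gives $(t-1)\mathbb E\Delta^2\le1$. Hence $\mathbb E(\mu_\ell-a_\ell)^2\le(\sqrt{t-1}+1)^2/t^2\le2/t$. Using $\sum_{t\le m}1/t\le\log(1+2m)$ and concavity of the logarithm, we get
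$$\sum_{\ell\le n}\mathbb E(\mu_\ell-a_\ell)^2\le2n\mathcal E_n.\tag{17}$$

**Step 2: the ledger.** Let $\xi_j$ be the report at contact $j$. Let $\mathcal G_j$ be generated by the p-values of the tasks reported at contacts $1,\dots,j$. A report depends only on its task's target, scale, flag and p-values. In particular, it does not depend on the private balance. By induction, $z_j$ and all instructions issued through contact $j$ are $\mathcal G_j$-measurable.

The task reported at contact $j+1$ was issued at or before contact $j$, and its p-values are independent of $\mathcal G_j$. Given $\mathcal G_j$, the report $\xi_{j+1}$ is thus a centered Bernoulli walk stopped after at most $K$ steps. This holds however old the task is. By optional stopping, (12) and Azuma's inequality,
$$\mathbb E[\xi_{j+1}\mid\mathcal G_j]=0,\qquad\mathbb E[\xi_{j+1}^2\mid\mathcal G_j]\le K\sigma^2(1+1/r),\qquad\mathbb P(|\xi_{j+1}|>x\mid\mathcal G_j)\le2e^{-x^2/(2K)}.$$

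Set $z_0=0$ and $Y=z_{j+1}-z_j=\xi_{j+1}-K\sigma^2\phi_j(z_j)$. The second term has size at most $K\sigma^2/r\le\sqrt K$. Since $r\ge\sqrt K$, the tail bound gives $\mathbb E[|Y|^3e^{2|Y|/r}\mid\mathcal G_j]\le CK^{3/2}$. Using $e^x\le1+xe^x$, we obtain
$$\mathbb E[Y^2e^{2|Y|/r}\mid\mathcal G_j]\le K\sigma^2\Big(1+\frac1r+\frac K{r^2}\Big)+\frac{CK^{3/2}}r\le K\sigma^2(1+\eta),\qquad\eta=\frac{C\sqrt K}r.$$
The condition $\rho\ge C\sqrt K$ ensures $\eta\le1/2$.

Let $\Phi_j$, $\chi_j$ and $\omega_j=\omega/\gamma_j$ be the quantities of Lemma 1 for $\phi_j$. Parts (b) and (c) give
$$\Phi_{j+1}(z_{j+1})\le\Phi_j(z_j)+\phi_j(z_j)Y+\tfrac12\chi_j(z_j)Y^2e^{2|Y|/r}.$$
Taking expectations,
$$\mathbb E\Phi_{j+1}(z_{j+1})-\mathbb E\Phi_j(z_j)\le\frac{K\sigma^2}2\big\{(1+\eta)\omega_j^2-(1-\eta)\mathbb E\phi_j(z_j)^2\big\}.$$
Sum over $0\le j\le N=\lfloor n/K\rfloor$. Since $\Phi_0(0)=0$ and $\Phi_{N+1}\ge0$,
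$$K\sum_{j=0}^N\mathbb E\phi_j(z_j)^2\le\frac{1+\eta}{1-\eta}\,\omega^2nA_n,\qquad K\sum_{j=0}^N\mathbb E\chi_j(z_j)\le4\omega^2nA_n.\tag{18}$$
Initial tasks have target $\alpha$, and each contact issues at most $K$ predictions. Therefore
$$\sum_{\ell\le n}\mathbb E(\bar a_\ell-\alpha)^2\le\frac{1+\eta}{1-\eta}\,\sigma^4\omega^2nA_n.\tag{19}$$

**Step 3: private predictions.** Given $P_1,\dots,P_{\ell-1}$, all balances and the level $a_\ell$ are determined, and $\mathrm{err}_\ell$ is Bernoulli$(a_\ell)$. The sum of the clients' potentials $W_\varrho(v^i)$ starts at zero and is nonnegative. It does not increase at contacts or at shared predictions. Lemma 2(b) therefore gives
$$\sum_{\ell\le n}\mathbb E(a_\ell-\bar a_\ell)^2\le\frac{324}{\rho^2}\sum_{\ell\le n}\gamma_{j(\ell)}^{-2}\,\mathbb P(\ell\text{ is private}).\tag{20}$$

In an open task, a private prediction requires the shared walk to have left $[-\gamma h,\gamma h]$. A martingale started at zero, with increments bounded by $1$ and total conditional variance at most $V$, leaves $[-x,x]$ with probability at most $2\exp\{-x^2/(2V+2x/3)\}$. This is the Bernstein form of the inequality of Freedman (1975). Our walk also cannot leave $[-K,K]$. By (12), open tasks thus contribute at most $nB_n$ to the sum on the right of (20).

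By Lemma 1(a), the task issued at contact $j$ is closed with probability at most $\gamma_j^2r^2\mathbb E\chi_j(z_j)$. By (18), closed tasks contribute at most $4r^2\omega^2nA_n$.

Combine (17), (19) and (20) by Minkowski's inequality. Since $r/\rho=\sqrt K/r$ and $\omega\le\pi/(2H)$, this gives (9). For the local variant, $\bar a_\ell=\alpha$ and the right side of (20) equals $324n/\rho^2$. ∎

### A.5 Lemmas for the Lower Bounds

Let $X_k=\mathrm{Bin}(k,\alpha)-k\alpha$ and $Q_k(x)=\min\{\mathbb P(X_k>x),\mathbb P(X_k<-x)\}$. Write $\mathrm{kl}$ for Bernoulli relative entropy. We use $\mathrm{kl}(p,\alpha)\le(p-\alpha)^2/\sigma^2$, and $\mathrm{kl}(p,\alpha)\sim(p-\alpha)^2/(2\sigma^2)$ as $p\to\alpha$.

**Lemma 3.** *There is $c_0=c_0(\alpha)>0$ such that $Q_k(x)\ge c\exp\{-2x^2/(\sigma^2k)\}$ for $1\le x\le c_0k$. If $x/\sqrt k\to\infty$ and $x/k\to0$, then $Q_k(x)\ge\exp\{-(1+o(1))x^2/(2\sigma^2k)\}$.*

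*Proof.* Stirling's formula gives $\mathbb P(\mathrm{Bin}(k,\alpha)=m)\ge(2k)^{-1/2}e^{-k\,\mathrm{kl}(m/k,\alpha)}$ (Cover & Thomas, 2006, Lemma 17.5.1). Sum this over the first $\lfloor\sqrt k\rfloor$ integers above $k\alpha+x$, and likewise below $k\alpha-x$. For small $c_0$, these integers lie in $[0,k]$, because $k\ge1/c_0$. We obtain
$$Q_k(x)\ge\tfrac13\exp\Big\{-k\max_\pm\mathrm{kl}\big(\alpha\pm(x+\sqrt k)/k,\ \alpha\big)\Big\}.$$
Both claims follow from the stated properties of $\mathrm{kl}$. ∎

From now on, fix a $b$-valid protocol and let Assumption 2 hold. The *lockstep schedule* consists of rounds of $K$ cycles. In each cycle, clients $1,\dots,M$ predict once each. All clients contact the server at the end of each round. A *$k$-block* consists of $k$ consecutive cycles within a round.

The next lemma is the source of the federated cost. Without communication, the clients' extreme outcomes can occur together, so the budget must cover their sum.

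**Lemma 4.** *On the lockstep schedule, a $k$-block starting after prediction $\ell_0$ satisfies*
$$\mathbb E\Big[\sum_{\ell\in\mathrm{block}}(\mu_\ell-\alpha)^2\,\Big|\,\mathcal F_{\ell_0}\Big]\ge\sigma^2M\,Q_k\Big(\frac{b-|Z_{\ell_0}|}M+1\Big).$$
*Consequently, for $n\ge MK$ and $1\le k\le K$,*
$$R_n\ge\frac{\sigma^2}{4k}\,Q_k(b/M+1).\tag{21}$$

*Proof.* Condition on $\mathcal F_{\ell_0}$ throughout. Suppose $Z_{\ell_0}\ge0$. The other case follows by exchanging errors with successes and $\alpha$ with $1-\alpha$.

No message is sent during the block. Client $i$'s error vector is therefore a function of its own $k$ new observations, and the $M$ error vectors are independent. Let $\mathsf P_i$ be the law of the $i$th vector. Let $m_i$ be its largest error count of positive probability. All these maxima occur together with positive probability, so validity forces
$$\bar m:=\frac1M\sum_im_i\le k\alpha+\frac{b-Z_{\ell_0}}M.\tag{22}$$

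Let $\mathsf Q$ be the law of $k$ independent Bernoulli$(\alpha)$ variables. Let $p$ and $G$ be the mass and distribution functions of $\mathrm{Bin}(k,\alpha)$, and put $\psi=-\log G$. Given a client's earlier errors in the block, its next error probability is a conditional expectation of $\mu_\ell$. The chain rule and Jensen's inequality give the first inequality in
$$\frac1{\sigma^2}\,\mathbb E\sum_{\ell\in\mathrm{block},\ i_\ell=i}(\mu_\ell-\alpha)^2\ge\mathrm{KL}(\mathsf P_i\,\|\,\mathsf Q)\ge\psi(m_i).$$
The second holds because $\mathsf P_i$ is supported on an event of $\mathsf Q$-probability $G(m_i)$.

The sequence $\psi$ is decreasing and convex on $\{0,\dots,k\}$. To check convexity, note that $p(m-1)/p(m)$ increases in $m$. Hence so does $G(m)/p(m)=\sum_{s\ge0}p(m-s)/p(m)$, and therefore so does
$$\psi(m)-\psi(m-1)=\log\{1-p(m)/G(m)\}.$$
Jensen's inequality for the linear interpolation of $\psi$, followed by (22), gives
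$$\frac1M\sum_i\psi(m_i)\ge\psi(\lceil\bar m\rceil)\ge1-G(\lceil\bar m\rceil)\ge Q_k\Big(\frac{b-Z_{\ell_0}}M+1\Big).$$
This proves the first claim. The first $n$ predictions contain at least $\lfloor n/(MK)\rfloor\lfloor K/k\rfloor\ge n/(4Mk)$ disjoint $k$-blocks, which gives (21). ∎

**Lemma 5.** *On any schedule, for any numbers $L,r\ge1$,*
$$R_n\ge\frac{\pi^2\sigma^4}{4(L+r)^2}-\frac1{r^3}-\frac b{rn}-\frac1{r^2n}\sum_{\ell=0}^{n-1}\mathbb P(|Z_\ell|>L-1).$$

*Proof.* Use Lemma 1 with parameters $L,r$, and evaluate $\phi$ and $\chi$ at $Z_{\ell-1}$. Put $u=\mu_\ell-\alpha$, $Y=\mathrm{err}_\ell-\alpha$ and $J=\mathbf 1\{|Z_{\ell-1}|\le L-1\}$. Since $|Y|<1$, Lemma 1(b) gives
$$\Phi(Z_\ell)-\Phi(Z_{\ell-1})\ge\phi Y+\tfrac12Je^{-2/r}\chi Y^2.$$
Given $\mathcal F_{\ell-1}$, the mean of $Y$ is $u$, and its second moment is $\sigma^2+(1-2\alpha)u\ge\sigma^2-|u|$. Therefore
$$\begin{aligned}
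u^2+2\sigma^2\mathbb E[\Phi(Z_\ell)-\Phi(Z_{\ell-1})\mid\mathcal F_{\ell-1}]
&\ge u^2-\sigma^2|u|(2|\phi|+\chi)+\sigma^4Je^{-2/r}\chi\\
&\ge\sigma^4\{Je^{-2/r}\chi-(|\phi|+\chi/2)^2\}\\
&\ge\sigma^4\{\omega^2-12r^{-3}-3(1-J)r^{-2}\}.
\end{aligned}$$
The second line minimizes over $|u|$. The third uses Lemma 1(a) and $\chi-\phi^2=\omega^2$. Take expectations and average over $\ell\le n$. The claim follows from $\sigma^2\le1/4$ and $\Phi(Z_n)\le b/r$. ∎

### A.6 Proof of Theorem 4

Write $w=b/M$.

**Step 1: upper bound.** Let $C_1$ be a large constant. If $w\le C_1\sqrt K$, use the local variant with $\rho=w$. It is $b$-valid and has $R_n\le C(w^{-2}+\mathcal E_n)$. In this range, $w^{-2}\le C\Psi_K(w/C_1)$.

Otherwise, use EFCP with $\gamma_j\equiv1$, $H=b/4$ and $h=\rho=w/4$. It is $b$-valid by Theorem 1. We have $A_n\le1+K/n\le2$ and
$$B_n=\beta(h)\le2e^{-w^2/(32K)}\mathbf 1\{w<4K\}.$$
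Theorem 3 gives $R_n\le C\{b^{-2}+\Psi_K(w/8)+\mathcal E_n\}$. Since $\Psi_K$ is nonincreasing, the two cases prove the upper bound.

For the lower bound, use the lockstep schedule. It suffices to obtain each of the three terms separately.

**Step 2: the estimation term.** Let the observations be the scores themselves. Let $F_\theta$ have density $\theta$ on $[0,1]$ and $1-\theta$ on $(1,2]$, for $\theta\in[1-\alpha,1-\alpha/2]$. Its $(1-\alpha)$-quantile is $\tau(\theta)=(1-\alpha)/\theta$. For every threshold $q$,
$$|F_\theta(q)-(1-\alpha)|\ge(1-\alpha)\,\big|[q]_0^1-\tau(\theta)\big|.$$

Draw the clients' parameters independently from a fixed smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. A client's $t$th threshold is a function of its own $t-1$ scores and of variables independent of those scores and of its parameter. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of any such estimator of $\tau(\theta)$ from below by
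$$\frac{\{\mathbb E\tau'(\theta)\}^2}{(t-1)\,\mathbb E[1/\{\theta(1-\theta)\}]+I_0}\ge\frac ct.$$
Sum over clients and over $t\le\lfloor n/M\rfloor$. This gives $R_n^*\ge c\mathcal E_n$.

**Step 3: the budget term.** Lemma 5 with $L=b+1$ and $r=b$ gives $R_n+1/n\ge c/b^2$ for $b\ge C$. By Step 2, $1/n\le\mathcal E_n\le CR_n^*$. Hence $R_n^*\ge c/b^2$.

**Step 4: the federated term.** Take $C_2\ge\max\{2/c_0,3/\sigma\}$. If $C_2w>K$, then $\Psi_K(C_2w)=0$ and there is nothing to prove. Otherwise let $k=\min\{K,\lceil C_2w^2\rceil\}$. Then $C_2w\le k\le2C_2w^2$. It follows that $w+1\le c_0k$ and $(w+1)^2/k\le4w^2/K+4$. By (21) and Lemma 3,
$$R_n\ge c\,w^{-2}\exp\{-8w^2/(\sigma^2K)\}\ge c\,\Psi_K(C_2w).$$
This completes the proof. ∎

### A.7 Proof of Theorem 5

If $\lambda=0$, then $w=b/M$ satisfies $w^2/K=o(\log M)$ and $w=o(K)$. Theorem 4 then gives $b^2R_n^*=M^{2+o(1)}$.

Assume from now on that $\lambda>0$. Since $\mathcal E_n\ge M/n$ and $b^2\ge K$ eventually, we have $b^2/n\to0$ and $MK/n\to0$. Suppose that $x\sim s\,b_c/M$ for a fixed $s>0$. Then $x/K\to0$ and $x^2/(2\sigma^2K)\sim2s^2\log M$. Lemma 3 and the definition of $\beta$, with $r\ge\sqrt K\to\infty$, give
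$$Q_K(x+1)\ge M^{-2s^2+o(1)},\qquad\beta(x)=M^{-2s^2+o(1)}.\tag{23}$$

Fix a small $\varepsilon>0$. Both upper bounds use EFCP with
$$\gamma_j\equiv1,\qquad\rho=\varepsilon b/M,\qquad H=b-M(h+2\rho),$$
and with $h$ chosen below. This protocol is $b$-valid by Theorem 1. Also $\rho/\sqrt K\to\infty$, so $\sqrt K/r\to0$, and $A_n\le1+o(1)$. Theorem 3 becomes
$$\sqrt{R_n}\le(1+o(1))\frac{\pi\sigma^2}{2H}+\frac{18M\sqrt{\beta(h)}}{\varepsilon b}+o(1/b),\tag{24}$$
uniformly over schedules and distributions.

**Step 1: the case $0<\lambda\le1$.** Take $h=(1-3\varepsilon)b/M$, so that $H=\varepsilon b$. By (23) and (24),
$$b^2R_n^*\le M^{2-2\lambda^2(1-3\varepsilon)^2+o(1)}.$$
Conversely, apply (21) with $k=K$. Since $b^2/K=M^{2+o(1)}$, (23) gives $b^2R_n^*\ge M^{2-2\lambda^2+o(1)}$. Letting $\varepsilon\downarrow0$ proves the first case of (11).

**Step 2: upper bound for $\lambda>1$.** Take $h=(1+\varepsilon)b_c/M$. For small $\varepsilon$, we eventually have $H\ge b-b_c-3\varepsilon b>0$. By (23), $M\sqrt{\beta(h)}\to0$. Hence (24) gives
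$$R_n^*\le(1+o(1))\frac{\pi^2\sigma^4}{4(b-b_c-3\varepsilon b)^2}.\tag{25}$$

**Step 3: lower bound for $\lambda>1$.** Consider any sequence of $b$-valid protocols, run on the lockstep schedule with uniform scores. The ratio $b/(b-b_c)$ is bounded. We may therefore assume $R_n=O(b^{-2})$, since larger values already satisfy the claimed lower bound. In particular, $R_n=O(M^{-2}K^{-1})$. We show that such protocols almost never use the outer $(1-2\varepsilon)b_c$ units of their budget.

Call a round *exposed* if it starts with $|Z|>b-(1-\varepsilon)b_c$. Let $f$ be the expected fraction of the first $n$ predictions that lie in complete exposed rounds. Lemma 4 with $k=K$, together with (23), gives
$$R_n\ge f\,\frac{\sigma^2}K\,M^{-2(1-\varepsilon)^2+o(1)}.$$
Comparing with $R_n=O(M^{-2}K^{-1})$ shows that $f\to0$.

Next consider a complete round starting after prediction $\ell_0$, and let $\ell_0\le\ell<\ell_0+MK$. Split $Z_\ell-Z_{\ell_0}$ into its martingale part and its drift. Orthogonality and the Cauchy–Schwarz inequality give
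$$\mathbb E(Z_\ell-Z_{\ell_0})^2\le\frac{MK}2+2MK\sum_{\ell'\in\mathrm{round}}\mathbb E(\mu_{\ell'}-\alpha)^2.$$
Sum over all such $\ell$ in all complete rounds and divide by $n$. The result is at most
$$MK/2+2(MK)^2R_n=O(MK)=o(b_c^2).$$

Put $L=b-(1-2\varepsilon)b_c+1$. If $|Z_\ell|>L-1$, then either the round is exposed or $|Z_\ell-Z_{\ell_0}|>\varepsilon b_c$. By Markov's inequality,
$$\frac1n\sum_{\ell=0}^{n-1}\mathbb P(|Z_\ell|>L-1)\le f+o(1)+\frac{MK}n\longrightarrow0,$$
where $MK/n$ accounts for an incomplete final round. Lemma 5 with $r=\varepsilon b$ now gives
$$R_n\ge\frac{\pi^2\sigma^4}{4(b-b_c+3\varepsilon b+1)^2}-o(b^{-2}).\tag{26}$$
Since $b/(b-b_c)$ is bounded, letting $\varepsilon\downarrow0$ in (25) and (26) proves the second case of (11). ∎
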